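# One Argument for Quasiconvexity and Quasiconcavity of the Optimal Value Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f^*(e)$ be the infimum of $f(x,e)$ over $x\in R(e)$, with $e$ in a convex set. Fiacco and Kyparisis proved that $f^*$ is quasiconvex if $R$ is essentially convex and $f$ is jointly quasiconvex on the graph of $R$. They also proved that $f^*$ is quasiconcave if $R$ is concave and $f$ is jointly quasiconcave on that graph. This note obtains both statements, under the original assumptions, from one short argument: a violation of either inequality by $f^*$ produces a violation of the same inequality by $f$. The argument uses no limits, no interchange of an infimum with a maximum or minimum, and no convexity of the graph. Its basic step is classical. The simplification is that one proof replaces two.

## 1. Introduction

The object of this note is the family of problems

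$$\min_x f(x,e)\quad\text{s.t.}\quad x\in R(e),\qquad\qquad P(e)$$

with objective $f:E^n\times E^k\to E^1$ and feasible sets $R(e)\subset E^n$, which may be empty. The parameter $e$ ranges over a convex set $S\subset E^k$. We write

$$f^*(e)=\inf\{f(x,e)\mid x\in R(e)\},\qquad \inf\emptyset=+\infty,$$

for the optimal value, and $S^*(e)$ for the set of points of $R(e)$ that attain it.

Fiacco and Kyparisis (1983), cited below as FK, give many conditions under which $f^*$ inherits generalized convexity or concavity from $f$. Their concluding section singles out their Proposition 3.1, on quasiconvexity, as basic, and calls their Proposition 4.1, on quasiconcavity, the main result. We take these two statements together as the main theorem. FK credit earlier results for objectives independent of $e$ to Luenberger (1968) and Oettli (1981). For the journal version, see Kyparisis and Fiacco (1987); all proposition numbers quoted here refer to the 1983 report.

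The proofs known to me treat the two statements separately. FK use two chains of inequalities, each passing through an infimum over pairs of feasible points. Nam and Sharkansky (2024, Propositions 2.11 and 2.13) work in normed spaces and allow a modulus of strong quasiconvexity. They prove a version of the first statement with minimizing sequences. They prove a version of the second, written for suprema, by choosing a feasible point beyond a given level and splitting it.

When the graph of $R$ is convex, the first statement also has a standard short proof by level sets; compare Boyd and Vandenberghe (2004, Section 3.4.4). The strict sublevel sets of $f^*$ are projections of convex sets. For the corresponding method with epigraphs, see Rockafellar (1970, Section 5) and Chancelier and De Lara (2026, Section 2.2).

From this work we borrow the familiar fact that an infimum lies below $c$ exactly when some feasible value does. What we add is that the two assumptions on $R$ can be read as the same completion property. In each case, the points that we are free to choose lie exactly where a violation would require small values. A single proof therefore serves for both statements.

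Section 2 fixes the definitions and Section 3 proves the main theorem. Sections 4 and 5 derive the other results that FK describe as basic, together with some variants. No result of FK is used in the proofs.

## 2. Basic notions

Let $\phi$ be an extended real-valued function on a set $D$, not necessarily convex. Consider points $z_0,z_1,z_2\in D$ with $z_0=\lambda z_1+(1-\lambda)z_2$ and $\lambda\in(0,1)$. The function is *quasiconvex* on $D$ if every such triple satisfies

$$\phi(z_0)\le\max\{\phi(z_1),\phi(z_2)\},\tag{1}$$

and *quasiconcave* on $D$ if every such triple satisfies

$$\phi(z_0)\ge\min\{\phi(z_1),\phi(z_2)\}.\tag{2}$$

It is *quasimonotonic* if it is both. For convex $D$ these are the usual definitions. For other $D$, nothing is required of triples that leave $D$. We will take $D$ to be the graph

$$G(R)=\{(x,e)\mid e\in S,\ x\in R(e)\}.$$

Now let $e_1,e_2\in S$ be distinct, let $\lambda\in(0,1)$, and put $e_0=\lambda e_1+(1-\lambda)e_2$. The map $R$ is *essentially convex* on $S$ if, for all such data,

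$$\lambda R(e_1)+(1-\lambda)R(e_2)\subset R(e_0),\tag{3}$$

and *concave* on $S$ if, for all such data,

$$R(e_0)\subset\lambda R(e_1)+(1-\lambda)R(e_2).\tag{4}$$

It is *essentially affine* if it is both. These definitions agree with those of FK, since (4) is automatic when $e_1=e_2$. A *convex* map satisfies (3) also when $e_1=e_2$, so every convex map is essentially convex.

## 3. Quasiconvexity and quasiconcavity of the optimal value function

**Theorem 3.1** (FK, Propositions 3.1 and 4.1). *Let $S$ be convex in problem $P(e)$.*

*(a) If $R$ is essentially convex on $S$ and $f$ is quasiconvex on $G(R)$, then $f^*$ is quasiconvex on $S$.*

*(b) If $R$ is concave on $S$ and $f$ is quasiconcave on $G(R)$, then $f^*$ is quasiconcave on $S$.*

**Proof.** Fix $e_0,e_1,e_2,\lambda$ as in Section 2; for $e_1=e_2$ there is nothing to prove. Divide the indices $0,1,2$ into a low set $L$ and a high set $H$:

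$$\text{(a)}\quad L=\{1,2\},\ H=\{0\};\qquad\qquad\text{(b)}\quad L=\{0\},\ H=\{1,2\}.$$

Three values violate the relevant inequality, (1) or (2), exactly when each value indexed by $L$ is smaller than each value indexed by $H$. The relevant inclusion, (3) or (4), says that any choice of $x_i\in R(e_i)$ for $i\in L$ can be completed by points $x_j\in R(e_j)$ for $j\in H$ so that $x_0=\lambda x_1+(1-\lambda)x_2$.

Suppose that $f^*$ violates the inequality, and put $c=\min_{j\in H}f^*(e_j)$. For each $i\in L$ we have $f^*(e_i)<c$, so we can choose $x_i\in R(e_i)$ with $f(x_i,e_i)<c$. Complete this choice. Then

$$f(x_i,e_i)<c\le f^*(e_j)\le f(x_j,e_j)\qquad(i\in L,\ j\in H).$$

Thus $f$ violates the same inequality at the three points $(x_0,e_0),(x_1,e_1),(x_2,e_2)$ of $G(R)$, a contradiction. ∎

**Remark 3.2.** Empty feasible sets, unattained infima and the values $\pm\infty$ need no separate treatment. Points are chosen only where $f^*(e_i)<c$, and the assumption on $R$ supplies the others. Objective values are compared but never added or multiplied. The proof is unchanged in arbitrary real vector spaces.

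**Remark 3.3.** The proof of (a) in FK uses the identity

$$\inf_{x_1\in R(e_1),\,x_2\in R(e_2)}\max\{f(x_1,e_1),f(x_2,e_2)\}=\max\{f^*(e_1),f^*(e_2)\}.$$

Verifying this identity already requires choosing two feasible points below a common level. The proof above makes that choice directly, so the identity and the intermediate double infimum both disappear. The same choice also proves (b).

**Remark 3.4.** Projection of convex sublevel sets does not, as it stands, give the theorem at full strength, because neither assumption on $R$ makes $G(R)$ convex. Take $S=[0,1]$. The map with $R(0)=\{0,1\}$ and $R(e)=[0,1]$ for $e>0$ is essentially convex, and the map $R(e)=[-e^2,e^2]$ is concave. Both have nonconvex graphs. One can repair the projection argument for (a) by working with two points at a time, and the result is case (a) of the proof above.

## 4. Hulls, closures and quasimonotonicity of the optimal value function

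FK also allow the assumptions to be placed on the closure or the convex hull of $R(e)$. One observation handles both.

**Lemma 4.1.** *Let $A\subset E^n$ and $\phi:E^n\to E^1$. Then $\inf_B\phi=\inf_A\phi$ in each of the following cases:*

*(i) $B=\operatorname{cl}A$ and $\phi$ is upper semicontinuous on $B$;*

*(ii) $B=\operatorname{conv}A$ and $\phi$ is quasiconcave on $B$.*

**Proof.** The set $\{x\in B\mid\phi(x)\ge\inf_A\phi\}$ contains $A$. It is closed in case (i) and convex in case (ii), so it equals $B$. Hence $\inf_B\phi\ge\inf_A\phi$. The reverse inequality holds because $A\subset B$. ∎

**Remark 4.2.** These facts are Remarks 3.5 and 3.7 of FK. Their argument for (ii) writes each point of $\operatorname{conv}A$ as a combination of two points of $A$. That is impossible in general, as the three vertices of a triangle show. The proof above avoids this step.

**Proposition 4.3.** *Let $S$ be convex, and let $Q$ be one of the maps $R$, $\operatorname{cl}R$, $\operatorname{conv}R$, $\operatorname{conv}\operatorname{cl}R$. If a closure is taken, assume that $f(\cdot,e)$ is upper semicontinuous on $\operatorname{cl}R(e)$ for each $e\in S$. If a convex hull is taken, assume that $f(\cdot,e)$ is quasiconcave on $Q(e)$ for each $e\in S$.*

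*(a) If $Q$ is essentially convex on $S$ and $f$ is quasiconvex on $G(Q)$, then $f^*$ is quasiconvex on $S$.*

*(b) If $Q$ is concave on $S$ and $f$ is quasiconcave on $G(Q)$, then $f^*$ is quasiconcave on $S$.*

*(c) If $Q$ is essentially affine on $S$ and $f$ is quasimonotonic on $G(Q)$, then $f^*$ is quasimonotonic on $S$.*

**Proof.** By Lemma 4.1, applied twice when $Q=\operatorname{conv}\operatorname{cl}R$, replacing $R$ by $Q$ does not change $f^*$ on $S$. Theorem 3.1 applied to $Q$ gives (a) and (b), and these give (c). ∎

In (b) and (c), quasiconcavity of $f(\cdot,e)$ on $Q(e)$ already follows from the joint assumption. Also, $\operatorname{conv}\operatorname{cl}R(e)\subset\operatorname{cl}\operatorname{conv}R(e)$. Proposition 4.3 therefore contains Propositions 3.4, 3.6, 4.3, 4.4, 4.21 and 4.22 of FK.

## 5. Strict properties and pseudoconvexity of the optimal value function

A function is *strictly quasiconvex* or *strictly quasiconcave* if (1) or (2), respectively, is strict whenever $z_1\ne z_2$. When the infima are attained, the argument of Section 3 applies to these properties too.

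**Proposition 5.1** (FK, Propositions 3.11 and 4.11). *Let $S$ be convex and $S^*(e)\neq\emptyset$ for all $e\in S$.*

*(a) If $R$ is essentially convex on $S$ and $f$ is strictly quasiconvex on $G(R)$, then $f^*$ is strictly quasiconvex on $S$.*

*(b) Let $Q$ be $R$ or $\operatorname{conv}R$. If $Q$ is concave on $S$ and $f$ is strictly quasiconcave on $G(Q)$, then $f^*$ is strictly quasiconcave on $S$.*

**Proof.** In (b), Lemma 4.1 shows that replacing $R$ by $Q$ preserves $f^*$ and hence its attainment. We may therefore assume $Q=R$.

Use the notation of the proof of Theorem 3.1. A violation now means that each value indexed by $L$ is at most each value indexed by $H$. If $f^*$ has such a violation, choose $x_i\in S^*(e_i)$ for $i\in L$ and complete the choice. Then

$$f(x_i,e_i)=f^*(e_i)\le f^*(e_j)\le f(x_j,e_j)\qquad(i\in L,\ j\in H).$$

Since $e_1\ne e_2$, this is a violation for $f$. ∎

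Finally, a real-valued function $\phi$ is *pseudoconvex* on $D$ if, for all $z_1,z_2\in D$ with $\phi(z_1)<\phi(z_2)$, there is a $\beta>0$ such that

$$\phi(\lambda z_1+(1-\lambda)z_2)\le\phi(z_2)-\lambda\beta$$

for every $\lambda\in(0,1)$ for which the point on the left lies in $D$. The next proof is in substance that of FK and is included for completeness.

**Proposition 5.2** (FK, Proposition 5.2). *Let $S$ be convex and $S^*(e)\neq\emptyset$ for all $e\in S$. If $R$ is essentially convex on $S$ and $f$ is pseudoconvex on $G(R)$, then $f^*$ is pseudoconvex on $S$.*

**Proof.** Suppose $f^*(e_1)<f^*(e_2)$. Choose $x_i\in S^*(e_i)$ for $i=1,2$, and take the constant $\beta$ that pseudoconvexity of $f$ gives for the pair $(x_1,e_1),(x_2,e_2)$. For every $\lambda\in(0,1)$, the point $x_0=\lambda x_1+(1-\lambda)x_2$ lies in $R(e_0)$ by (3). Hence

$$f^*(e_0)\le f(x_0,e_0)\le f^*(e_2)-\lambda\beta.\qquad∎$$

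## 6. Concluding remarks

Theorem 3.1 recovers both parts of the main theorem of FK, with no added assumption, from one choice of points and one line of inequalities. Proposition 4.3 extends it to hulls and closures and yields quasimonotonicity. Under attainment, Proposition 5.1 uses the same argument for the two strict properties. The remaining variants in FK, such as those for uniform quasiconvexity or quasiconvex maps, are not treated here.

The simplification is modest, since the earlier proofs were already short. Either half of the proof of Theorem 3.1, written out alone, is the natural pointwise argument, and I do not claim to have shortened that argument. The gain is for the theorem as a whole: the two halves become one proof, free of the interchanges, limits and graph convexity used in the proofs cited above.

## References

[1] Boyd, S. and L. Vandenberghe (2004). *Convex Optimization*. Cambridge University Press.

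[2] Chancelier, J.-P. and M. De Lara (2026). Conditional infimum, hidden convexity and S-procedure. arXiv:2609.24661.

[3] Fiacco, A. V. and J. Kyparisis (1983). Generalized convexity and concavity properties of the optimal value function in parametric nonlinear programming. Technical Paper T-472, Institute for Management Science and Engineering, The George Washington University.

[4] Kyparisis, J. and A. V. Fiacco (1987). Generalized convexity and concavity of the optimal value function in nonlinear programming. *Mathematical Programming*, 39, 285–304.

[5] Luenberger, D. G. (1968). Quasiconvex programming. *SIAM Journal on Applied Mathematics*, 16, 1090–1095.

[6] Nam, N. M. and J. Sharkansky (2024). On strong quasiconvexity of functions in infinite dimensions. arXiv:2409.17450.

[7] Oettli, W. (1981). Optimality conditions involving generalized convex mappings. In *Generalized Concavity in Optimization and Economics* (S. Schaible and W. T. Ziemba, eds.), Academic Press, New York.

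[8] Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.
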